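# Actuator Scheduling Versus Free Actuator Design: Constant-Factor Bounds for Four Classes of Nonexpansive Systems with Matched Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much linear-quadratic performance is lost by scheduling one of $N$ given scalar actuators at each step, instead of designing a new input direction for each step and using it at no cost. Both choices are made offline, and the noise is assumed to enter through the given actuator channels. For four classes of time-invariant nonexpansive systems, we show that on horizons at least ten times the state dimension the loss is bounded by a factor that depends only on the relative input weight $\gamma$. With isotropic noise and state weight, the long-run factor is $2+\gamma$ for every nonexpansive system matrix. The other classes cover diffusions with an arbitrary state weight, diffusions with arbitrary actuators, and collocated plants. The schedule is computed from one semidefinite program whose size does not depend on the horizon. For undirected networks with isotropic data and an actuator at each node, we also determine the order of the optimal average cost from the spectrum. On a ring of $n$ nodes with $s$ active actuators, it is $n^{4/3}s^{-1/3}$.

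## I. Introduction

When actuators share a communication medium, only a few of them can be used at each step; see [2] for a recent survey. Jiao, Maity, Baras and Hirche [1] study the resulting linear-quadratic (LQ) scheduling problem. They enlarge the finite set of actuators to a convex hull, solve the relaxed problem, and track its solution. Their example is a consensus network in which one node is actuated at a time.

The convex hull keeps the given input directions and gives up the rank constraint. Here we consider the opposite enlargement, which keeps the rank constraint and allows every direction. In the network example, the question is whether pushing one node per step is much worse than pushing along the best spatial pattern at each step.

Existing guarantees do not answer this question. The bound in [1] is additive and involves the unknown optimal schedule. Guarantees for greedy methods concern the improvement over the empty selection and depend on the system parameters [3], [4]. The schedules in [5] approximate controllability Gramians. In continuous time, a convex bound can be approached by fast switching [6], but that option is absent in discrete time. The related sensor selection problem has no constant-factor approximation in general unless P = NP [7].

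The closest results concern simpler dynamics. A factor of two is known for randomized scheduling of independent sources under an age-of-information cost [8]. Correlated random walks, which are dual to the case $A=I$ below, are treated in [9] with a factor that depends on the correlations. Without dynamics, our question becomes that of column subset selection versus best low-rank approximation [10]–[12].

This letter makes three contributions, all for noise that enters through the actuator channels.

1. We give a deterministic scheduling algorithm whose cost is bounded through a single Riccati-type equation. We prove that the same equation yields lower bounds for *all* offline sequences of low-rank input matrices.
2. We show that the two bounds agree within a constant factor for four classes of nonexpansive systems (Theorem 7). For a fixed relative input weight, the factor is independent of the dimension, the number of actuators and the spectral gap. This holds on horizons $T\ge10n$, and for two of the classes on every horizon.
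3. For undirected networks with isotropic data and an actuator at each node, we find the order of the optimal average cost for any number of active actuators (Theorem 10).

To our knowledge, these are the first such guarantees on the LQ cost for general coupled networks, even against the weaker benchmark of the best schedule.

The upper bound combines known ideas: Riccati bounds for random schedules [13], [14], the expected residual map of randomly pivoted Cholesky [11], and derandomization by conditional expectations. The lower bounds are the main new ingredient.

Section II states the two problems, and Section III compares them. Section IV treats short horizons and multiple actuators. Section V gives examples, and Section VI concludes.

***Notation:*** We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and $\|M\|$ for the spectral norm. The eigenvalues of a symmetric matrix $E$ are $\lambda_1(E)\ge\lambda_2(E)\ge\cdots$, and $E_+$ is its positive part. A matrix is Schur if its spectral radius is less than one.

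## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+b_{\sigma(t)}u_t+w_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R$, and $x_0,w_0,w_1,\dots$ are independent $\mathcal N(0,W)$ vectors. As in [1], the schedule $\sigma:\{0,\dots,T-1\}\to\{1,\dots,N\}$ is fixed in advance, and the controller observes the state. The cost is
$$\mathbb E\Big[\sum_{t=0}^{T}|x_t|_Q^2+\sum_{t=0}^{T-1}R_{\sigma(t)}u_t^2\Big],\qquad Q\succeq0,\quad R_j>0 .$$
Its minimum over causal controllers is $J_T(\sigma)=\sum_{t=0}^T\operatorname{tr}(WK_t)$, where $K_T=Q$ and
$$K_t=Q+A^\top g(\sigma(t),K_{t+1})A,\qquad g(j,K)=K-\frac{Kb_jb_j^\top K}{R_j+b_j^\top Kb_j}.\tag{1}$$

Throughout, we assume that the noise is **matched**:
$$W=BB^\top,\qquad B=[b_1,\dots,b_N].\tag{2}$$
After rescaling the inputs, this covers every $W=\sum_j\omega_jb_jb_j^\top$ with $\omega_j>0$. We assume $\operatorname{tr}(WQ)>0$ and set
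$$r=\sum_{j=1}^NR_j,\qquad \gamma=\frac{r}{\operatorname{tr}(WQ)} .$$
For a network with $b_j=e_j$, $Q=I$ and $R_j=R$, we have $\gamma=R$.

**Problem 1 (Actuator Scheduling).** Find $J_T^*=\min_\sigma J_T(\sigma)$.

**Problem 2 (Free Actuator Design).** Replace $b_{\sigma(t)}$ by arbitrary deterministic matrices $\tilde B_t\in\mathbb R^{n\times s}$, and set the input weight to zero. Find the infimum $J^{\rm free}_{T,s}$ of the cost over these matrices and over causal controllers.

We abbreviate $J_T^{\rm free}=J_{T,1}^{\rm free}$. By dynamic programming, each design in Problem 2 has optimal cost $\sum_{t=0}^T\operatorname{tr}(WK_t)$, where $K_T=Q$ and
$$K_t=Q+A^\top(K_{t+1}-\Delta_t)A,\qquad 0\preceq\Delta_t\preceq K_{t+1},\quad\operatorname{rank}\Delta_t\le s .\tag{3}$$
In particular, $K_t\succeq Q$, and
$$(T+1)\operatorname{tr}(WQ)\le J_T^{\rm free}\le J_T^* .\tag{4}$$

## III. Actuator Scheduling with Constant-Factor Guarantees

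Suppose that actuator $j$ is drawn with probability proportional to $R_j+b_j^\top Kb_j$. By (2), the mean of $g(j,K)$ is
$$\Phi(K)=K-\frac{KWK}{r+\operatorname{tr}(WK)}\succeq0.\tag{5}$$
For $r=0$ and $W=I$, this is the map studied in [11].

Let $K,X\succeq0$, and put $z=r+\operatorname{tr}(WK)$ and $\rho=r+\operatorname{tr}(WX)$. Expanding $z(K/z-X/\rho)W(K/z-X/\rho)\succeq0$ gives
$$\Phi(K)-\Phi(X)\preceq\Lambda_X(K-X),\tag{6}$$
where, with $C=I-WX/\rho$,
$$\Lambda_X(E)=C^\top EC+\rho^{-2}XB\big(\operatorname{tr}(B^\top EB)I-B^\top EB\big)B^\top X .$$
The linear map $\Lambda_X$ preserves positive semidefiniteness. Hence so does its adjoint $\Lambda_X^*$, and (6) shows that $\Phi$ is monotone.

By a Schur complement, the inequality $X\preceq Q+A^\top\Phi(X)A$ is equivalent to the matrix inequality in the following program.

**Problem 3.** Maximize $\operatorname{tr}X$ subject to $X\succeq0$ and
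$$\begin{bmatrix}Q+A^\top XA-X&A^\top XB\\ B^\top XA&(r+\operatorname{tr}(WX))I\end{bmatrix}\succeq0 .$$

**Lemma 1.** *If $\|A\|\le1$ and $(A,B)$ is stabilizable, then Problem 3 has a maximizer. For any $A$, every maximizer $X$ satisfies*
$$X=Q+A^\top\big(X-XWX/\rho\big)A\succeq Q,\tag{7}$$
*where $\rho=r+U$ and $U=\operatorname{tr}(WX)$.*

*Proof.* The feasible set is closed and contains $0$. If it is unbounded, normalizing and passing to a limit gives a nonzero $Z\succeq0$ with
$$\begin{bmatrix}A^\top ZA-Z&A^\top ZB\\ B^\top ZA&\operatorname{tr}(WZ)I\end{bmatrix}\succeq0 .$$
Since $\operatorname{tr}(A^\top ZA)\le\operatorname{tr}Z$, we get $A^\top ZA=Z$, and then $A^\top ZB=0$. The first identity gives $\operatorname{range}Z\subseteq A^\top\operatorname{range}Z$, so $A^\top$ is injective on $\operatorname{range}Z$. Thus $ZB=0$. It follows that $(A+BL)^\top Z(A+BL)=Z$ for every $L$. A stabilizing $L$ forces $Z=0$, a contradiction.

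Let $X$ be a maximizer and put $X'=Q+A^\top\Phi(X)A\succeq X$. By monotonicity of $\Phi$, the matrix $X'$ is feasible. Maximality of the trace gives $X'=X$. ∎

### A. Scheduling Algorithm

Like the method of [1], the algorithm builds the schedule backward in time. It ranks the actuators by a linear functional of the Riccati matrix.

**Algorithm 1**

1. Solve Problem 3 for $X$.
2. Set $\Pi_0=W$ and $\Pi_{t+1}=W+\Lambda_X^*(A\Pi_tA^\top)$ for $t=0,\dots,T-1$.
3. Set $K_T=Q$. For $t=T-1,\dots,0$, choose
$$\sigma(t)\in\arg\min_j\ \operatorname{tr}\big(A\Pi_tA^\top g(j,K_{t+1})\big)$$
and compute $K_t$ from (1).

Steps 2 and 3 take $O(T(n^3+n^2N))$ arithmetic operations.

**Proposition 2.** *If Problem 3 has a maximizer, then Algorithm 1 gives $J_T(\sigma)\le(T+1)U$.*

*Proof.* All $\Pi_t$ are positive semidefinite. Put $a_t=\operatorname{tr}(\Pi_t(K_t-X))$ and $d_t=\operatorname{tr}(W(K_t-X))$. A minimum does not exceed an average, so (5)–(7) give
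$$a_t\le\operatorname{tr}\big(A\Pi_tA^\top(\Phi(K_{t+1})-\Phi(X))\big)\le\operatorname{tr}\big((\Pi_{t+1}-W)(K_{t+1}-X)\big)=a_{t+1}-d_{t+1}.$$
Since $a_0=d_0$, summation yields $\sum_{t=0}^Td_t\le a_T=\operatorname{tr}(\Pi_T(Q-X))\le0$. ∎

### B. Lower Bounds for Free Actuator Design

We seek bounds of the form
$$J^{\rm free}_{T,s}\ \ge\ (T+1)U-c\rho\,(sT+n).\tag{8}$$
Fix a design and let $D_t=X-K_t$ be its advantage over $X$. By (3) and (7),
$$D_t=A^\top\big(D_{t+1}+\Delta_t-XWX/\rho\big)A .\tag{9}$$
We will construct potentials that lose at least $\operatorname{tr}(WD_t)/\rho$ per step and regain at most $cs$ from $\Delta_t$. The second property comes from interlacing.

**Lemma 3.** *Let $E,H,\Delta$ be symmetric, with $E\preceq H+\Delta$, $\operatorname{rank}\Delta\le s$ and $E\preceq aI$. Let $\psi$ be nonnegative and nondecreasing on an interval containing $a$ and the spectra of $E$ and $H$. Then*
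$$\operatorname{tr}\psi(E)\le\operatorname{tr}\psi(H)+s\psi(a).$$

*Proof.* Weyl's inequality gives $\lambda_{i+s}(E)\le\lambda_i(H)$. Each of the remaining eigenvalues of $E$, at most $s$ in number, is at most $a$. ∎

The first potential is quadratic.

**Proposition 4.** *Let $X\succ0$ and $\rho>0$ be any pair satisfying (7), and let $U=\operatorname{tr}(WX)$. If $A^\top XA\preceq X$ and $AWA^\top\preceq W$, then (8) holds with $c=1/2$.*

*Proof.* Extend (3) to $t=T$ by setting $K_{T+1}=\Delta_T=0$. Define
$$E_t=X^{-1/2}D_tX^{-1/2},\qquad\hat A=X^{1/2}AX^{-1/2},\qquad P=X^{1/2}WX^{1/2}/\rho .$$
The hypotheses say that $\|\hat A\|\le1$ and $\hat AP\hat A^\top\preceq P$. By (9), $E_t=\hat A^\top E''\hat A$, where
$$E''=E'-P,\qquad E'=E_{t+1}+X^{-1/2}\Delta_tX^{-1/2}\preceq I .$$
The last inequality uses $\Delta_t\preceq K_{t+1}$. Let
$$\Psi(E)=\tfrac12\operatorname{tr}E_+^2=\max_{Y\succeq0}\big(\operatorname{tr}(YE)-\tfrac12\operatorname{tr}Y^2\big).$$
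Lemma 3, followed by the choice $Y=E''_+$, gives
$$\Psi(E_{t+1})+\tfrac12\operatorname{rank}\Delta_t\ \ge\ \Psi(E')\ \ge\ \Psi(E'')+\operatorname{tr}(PE''_+).$$
From $E_t\preceq\hat A^\top E''_+\hat A$ we obtain both $\Psi(E_t)\le\Psi(E'')$ and
$$\operatorname{tr}(WD_t)/\rho=\operatorname{tr}(PE_t)\le\operatorname{tr}(\hat AP\hat A^\top E''_+)\le\operatorname{tr}(PE''_+).$$
Therefore
$$\operatorname{tr}(WD_t)/\rho\le\Psi(E_{t+1})-\Psi(E_t)+\tfrac12\operatorname{rank}\Delta_t .$$
Sum over $t=0,\dots,T$, and use $\Psi(E_{T+1})=n/2$ and $\Psi(E_0)\ge0$. ∎

The second potential requires no contraction hypothesis. Let $X$ and $\rho=r+U$ be as in Lemma 1, and suppose that $(A,Q)$ is detectable. Put
$$\bar R=\rho I-B^\top XB\succ0,\qquad L=B^\top XA/\rho,\qquad F=A-BL .$$
For any $x\in\mathbb R^n$ and $u\in\mathbb R^N$, write $v=u+Lx$ and $x'=Ax+Bu=Fx+Bv$. Completing the square in (7) gives
$$|x'|_X^2+|x|_Q^2+|u|_{\bar R}^2=|x|_X^2+\rho|v|^2 .\tag{10}$$
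In particular, $X=F^\top XF+Q+L^\top\bar RL$. An eigenvector of $F$ with eigenvalue of modulus at least one would therefore be annihilated by $Q$ and $L$, contradicting detectability. So $F$ is Schur, and we may define
$$\Sigma=\frac1\rho\sum_{t\ge0}F^tW(F^\top)^t,\qquad h=\lambda_{\max}\big(\Sigma(X-Q)\big).$$
The number $h$ is the counterpart, for the input weight $\bar R$, of the squared Hankel norm of normalized coprime factors in robust control [15].

We will use the following standard implication, valid for $M\succeq0$:
$$|Fx+Bv|_M^2\le|x|_M^2+\rho|v|^2\ \text{ for all }x,v\quad\Longrightarrow\quad\lambda_{\max}(\Sigma M)\le1.\tag{11}$$
Indeed, iterating the hypothesis from $x=0$ gives $\|M^{1/2}[B,FB,\dots,F^tB]\|^2\le\rho$ for every $t$. By (10), we may take $M=X$. Hence $h<1$ whenever $Q\succ0$.

**Proposition 5.** *In this setting, if $h<1$, then (8) holds with $c=-\ln(1-h)$.*

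*Proof.* Extend (3) to $t=-1$ with $\Delta_{-1}=0$. Write $\Sigma=SS^\top$, with $S$ of full column rank. The range of $S$ is $F$-invariant and contains the range of $B$. Thus $FS=S\hat F$ and $B=\sqrt\rho\,S\hat B$ for some matrices $\hat F,\hat B$. The equation $\Sigma=W/\rho+F\Sigma F^\top$ shows that $V=[\hat B,\hat F]$ satisfies $VV^\top=I$.

Let $E_t=S^\top D_tS$. Since $K_t\succeq Q$, we have $E_t\preceq hI$. Define
$$\Psi(E)=-\ln\det(I-E_+).$$
Fix $t$ and put $P=(E_{t+1})_+$. For $x=S\xi$ and $\eta=\sqrt\rho\,Lx$, we have $Ax=S(\hat F\xi+\hat B\eta)$. Then (9) gives
$$\xi^\top\big(E_t-S^\top A^\top\Delta_tAS\big)\xi\ \le\ |\hat F\xi+\hat B\eta|_P^2-|\eta|^2\ \le\ \xi^\top H\xi,$$
where the last step maximizes over $\eta$, and
$$H=\hat F^\top P\hat F+\hat F^\top P\hat B(I-\hat B^\top P\hat B)^{-1}\hat B^\top P\hat F\succeq0 .$$
The matrix $I-H$ is a Schur complement of $I-V^\top PV\succ0$. Since $VV^\top=I$,
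$$\det(I-P)=\det(I-V^\top PV)=\det(I-\hat B^\top P\hat B)\det(I-H).$$
Using $\ln(1-a)\le-a$ and $P\succeq E_{t+1}$, we deduce
$$\Psi(H)\le\Psi(E_{t+1})-\operatorname{tr}(\hat B^\top E_{t+1}\hat B)=\Psi(E_{t+1})-\operatorname{tr}(WD_{t+1})/\rho .$$
On the other hand, Lemma 3 gives $\Psi(E_t)\le\Psi(H)+c\operatorname{rank}\Delta_t$. Combine these inequalities and sum over $t=-1,\dots,T-1$. Since $\Psi(E_T)\le cn$ and $\Psi(E_{-1})\ge0$, we obtain (8). ∎

### C. Suboptimality Guarantees

For $s=1$ and $\rho=r+U$, the bound (8) is useful only if $c<1$. We establish this for the following classes. In each of them, **we assume that $\|A\|\le1$ and that $(A,B)$ is stabilizable**.

| Class | Further assumptions | $c$ |
|---|---|---|
| (a) Isotropic data | $Q=W=I$ | $1/2$ |
| (b) Diffusion, any state weight | $A=A^\top\succeq0$, $W=I$, $Q\succ0$ | $\ln2$ |
| (c) Diffusion, any actuators | $A=A^\top\succ0$, $Q=I$ | $\ln2$ |
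| (d) Collocated plant | $Q=W$, $\gamma\ge3$ | $\ln(9/4)$ |

Positive scalar factors in $Q$ and $W$ can be removed by rescaling, which leaves $\gamma$ unchanged. Classes (a) and (d) allow nonnormal and undamped oscillatory dynamics. Classes (c) and (d) allow $N$ to be much smaller than $n$.

A collocated plant with $\gamma<3$ is handled by running Algorithm 1 with the weights $R_j$ increased until $\gamma=3$. The resulting schedule costs no more under the true weights, and Problem 2 does not involve these weights.

**Lemma 6.** *In class (a), $A^\top XA\preceq X$. In classes (b)–(d), $(A,Q)$ is detectable. Moreover, $h\le1/2$ in classes (b) and (c), and $h\le5/9$ in class (d).*

*Proof.* **(a)** Let $x_i=\lambda_i(X)$. For $i>1$ we have $x_1+x_i\le\rho$, and hence $x_i-x_i^2/\rho\le x_1-x_1^2/\rho$. Taking norms in (7) gives $x_1\le1+x_1-x_1^2/\rho$. Thus $X^2\preceq\rho I$, and
$$A^\top XA=X-I+A^\top X^2A/\rho\preceq X .$$

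**(b)** Here and in (c), detectability follows from $Q\succ0$. The matrix $C=I-X/\rho$ satisfies $0\prec C\prec I$. Also, $F=CA$ and $X-Q=\rho AC(I-C)A$. Put
$$M=C^{1/2}AC^{1/2},\qquad\Omega=\rho\,C^{1/2}A\Sigma AC^{1/2}.$$
Then $0\preceq M\preceq C$ and $h=\lambda_{\max}((I-C)\Omega)$. The Lyapunov equation for $\Sigma$, together with $A^2\preceq A$, gives
$$\Omega-M\Omega M=C^{1/2}A^2C^{1/2}\preceq M .$$
Consequently,
$$\Omega\preceq M(I-M^2)^{-1}\preceq\tfrac12(I-M)^{-1}\preceq\tfrac12(I-C)^{-1},$$
which proves $h\le1/2$.

**(c)** Let $Y=X-XWX/\rho$. It is positive definite, because $X\succeq I$ and $\rho>\operatorname{tr}(WX)$. We have $X-I=AYA\succ0$ and $F=X^{-1}YA=X^{-1}A^{-1}(X-I)$. Put
$$P=I-X^{-1},\qquad G=P^{1/2}X,\qquad M=P^{1/2}A^{-1}P^{1/2},\qquad\Omega=G\Sigma G .$$
Then $GFG^{-1}=M$. Since $F$ is Schur and $A^{-1}\succeq I$, it follows that $P\preceq M\prec I$. The Lyapunov equation becomes
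$$\Omega-M\Omega M=P^{1/2}(X-Y)P^{1/2}=X-I-MXM .$$
Its unique solution satisfies
$$\Omega=X-(I-M^2)^{-1}\preceq X-\tfrac12(I-M)^{-1}\preceq X-\tfrac12(I-P)^{-1}=\tfrac12X .$$
Finally, $X-I=GX^{-1}G$, so $h=\lambda_{\max}(\Omega X^{-1})\le1/2$.

**(d)** An eigenvector of a contraction $A$ with eigenvalue $\lambda$ on the unit circle is an eigenvector of $A^\top$ with eigenvalue $\bar\lambda$. Hence stabilizability of $(A,B)$ implies detectability of $(A,BB^\top)$.

Let $y=\sqrt\rho$, $x'=Ax+Bu$ and $z=B^\top x'$. The inequality $|x'-Bu|\le|x|$ and the identity (10) give
$$|x'|^2-|x|^2\le2u^\top z-|Bu|^2,\tag{12}$$
$$|x'|_{X-Q}^2-|x|_{X-Q}^2+|z|^2+|u|^2_{\bar R}=\rho|v|^2.\tag{13}$$

First take $u=-z/y$, which means $x'=(I+W/y)^{-1}Ax$. This map is Schur. Indeed, an eigenvector with $|x'|\ge|x|$ would satisfy $Wx'=0$, contradicting detectability. By (12), (13) and $\bar R\preceq\rho I$,
$$|x|^2_{X-Q}-|x'|^2_{X-Q}\le2|z|^2\le y\big(|x|^2-|x'|^2\big).$$
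Summing along a trajectory yields $X-Q\preceq yI$.

Next, $\gamma\ge3$ gives $\rho\ge4\operatorname{tr}W^2$, so $G=B^\top B/y$ satisfies $0\preceq G\preceq I/2$. With $a=4y/5$,
$$\bar R\succeq\rho(I-G-G^2)\succeq\rho\big(\tfrac{16}{25}I-\tfrac45G\big)=a^2I-aB^\top B .$$
For arbitrary $u$, it follows from (12) that
$$|z|^2+|u|^2_{\bar R}\ge a\big(2u^\top z-|Bu|^2\big)\ge a\big(|x'|^2-|x|^2\big).$$
By (13), the implication (11) applies to $M=X-Q+aI\succeq\frac95(X-Q)$. Thus $h\le5/9$. ∎

We can now state the main result.

**Theorem 7.** *Suppose that the noise is matched and that the system belongs to one of the classes (a)–(d), with $c$ as in the table. For every $T$, the schedule $\sigma$ of Algorithm 1 satisfies*
$$(T+1)U-c(U+r)(T+n)\le J_T^{\rm free}\le J_T^*\le J_T(\sigma)\le(T+1)U .\tag{14}$$
*Let $c_T=c(T+n)/(T+1)$. If $c_T<1$, then*
$$J_T(\sigma)\le\frac{1+c_T\gamma}{1-c_T}\,J_T^{\rm free}.\tag{15}$$
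*For $T\ge10n$ we have $c_T<0.9$. As $T\to\infty$, the factor in (15) tends to*

- *$2+\gamma$ in class (a);*
- *a value below $3.26+2.26\gamma$ in classes (b) and (c);*
- *a value below $5.29+4.29\gamma$ in class (d).*

*Proof.* Lemma 1 provides $X$, and Proposition 2 gives the upper bound in (14). The lower bound follows from Lemma 6, using Proposition 4 in class (a) and Proposition 5 in the other classes. By (4), $(T+1)r\le\gamma J_T^{\rm free}$. The lower bound in (14) therefore gives
$$(1-c_T)(T+1)U\le(1+c_T\gamma)J_T^{\rm free},$$
which proves (15). The remaining statements follow by inserting the values of $c$. ∎

**Remark 8.** The constant $1/2$ in Proposition 4 cannot be reduced. Take $A=B=Q=I$ and let $r\to0$. Then $U$ and $\rho$ tend to $n^2$, while resetting the coordinates cyclically has average state cost $n(n+1)/2$. We do not claim that the factors in Theorem 7 are the exact worst cases of $J_T^*/J_T^{\rm free}$.

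Nonexpansiveness cannot be replaced by stability. Let $B=Q=I_2$ and $A=\mu pq^\top$, where $p=(1,1)^\top/\sqrt2$ and $q=(1,-1)^\top/\sqrt2$. Then $A^2=0$, and the design $\tilde B_t=p$ costs $2$ per step. Under any schedule, however, $\operatorname{tr}K_t\ge2+\mu^2/2$ for all $t<T$.

## IV. Discussion on Short Horizons and Multiple Actuators

### A. Short Horizons

When $Q=I$, artificial damping removes the restriction on $T$.

**Proposition 9.** *In class (a) or (c), let $T\ge1$ and $\beta=\sqrt{T/(T+1)}$. Let $\sigma$ be the output of Algorithm 1 for the matrix $\beta A$. Then, for the original system,*
$$J_T(\sigma)\le\frac{e\,(4+c\gamma)}{1-c}\,J_T^{\rm free}.$$

*Proof.* The damped system belongs to the same class. Let $U_\beta$ be its value of $U$, and let $K_t^\beta$ be its Riccati matrices under $\sigma$. The map $g(j,\cdot)$ is monotone and satisfies $g(j,aK)\preceq a\,g(j,K)$ for $a\ge1$. By induction,
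$$K_t\preceq\beta^{-2(T-t)}K^\beta_t\preceq eK_t^\beta .$$
Hence $J_T(\sigma)\le e(T+1)U_\beta$.

Now take any free design for $A$ on the horizon $T$, with its optimal linear feedback gains. Let $v_t=\mathbb E|x_t|^2$ and $J=\sum_{t=0}^Tv_t$. Fix $\tau\in\{0,\dots,T\}$.

We control the damped system on a long horizon as follows. Divide time into blocks of $\tau+1$ states, and decompose the state according to the block in which the noise entered. The controller can compute this decomposition from the state history. For the first $\tau$ steps of each block, apply the given design, with gains multiplied by $\beta$, to that block's component. Afterward, leave the component uncontrolled.

The components are independent and centered. At position $t$ within its own block, a component has second moment at most $v_t$. Since $\|A\|\le1$, its total cost is at most
$$\sum_{t\le\tau}v_t+\frac{\beta^2}{1-\beta^2}v_\tau\le J+Tv_\tau .$$
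Apply (14) to the damped system and let its horizon tend to infinity. With $\ell=(1-c)U_\beta-cr$, this gives $(\tau+1)\ell\le J+Tv_\tau$. Summing over $\tau$ yields
$$\tfrac12(T+1)(T+2)\ell\le(2T+1)J,$$
so $(T+1)\ell\le4J$. Finally, use $(T+1)r\le\gamma J$ and take the infimum over designs. ∎

### B. Multiple Actuators on Undirected Networks

Let $A=A^\top$, $\|A\|\le1$, $B=Q=W=I$ and $R_j=R$. Suppose that $s$ nodes are actuated at each step, where $1\le s\le n$. Let $\bar J_s$ be the upper limit, as $T\to\infty$, of the optimal scheduling cost divided by $T+1$. Let $\bar J^{\rm free}_s=\liminf_TJ^{\rm free}_{T,s}/(T+1)$. Denote the eigenvalues of $I-A^2$ by $\delta_1\le\dots\le\delta_n$, and read $1/0$ as $\infty$.

**Theorem 10.** *In this setting,*
$$n\le\bar J_s^{\rm free}\le\bar J_s\le2\bar J_s^{\rm free}+2nR+\sqrt{8(1+R)\,n\bar J_s^{\rm free}} .\tag{16}$$
*Up to factors depending only on $R$, both $\bar J_s$ and $\bar J_s^{\rm free}$ equal*
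$$\Gamma_s=n+\min_{0\le m\le n}\Big(\frac{m^2}{s}+\sum_{i>m}\frac1{\delta_i}\Big).$$

*Proof.* For $\rho\ge1$, let $x_i$ be the positive solution of $\delta_ix_i+(1-\delta_i)x_i^2/\rho=1$. Then
$$\max\Big\{1,\frac1{\delta_i+\rho^{-1/2}}\Big\}\le x_i\le\min\Big\{\sqrt\rho,\frac1{\delta_i}\Big\}.\tag{17}$$
Let $X$ have eigenvalues $x_i$ in the corresponding eigenbasis of $A$. It satisfies (7). Put $U=\operatorname{tr}X$, and choose $\rho\ge1$ such that
$$s\rho=U+nR+(s-1)(\sqrt\rho+R).\tag{18}$$
Such a $\rho$ exists by continuity, since the right side is larger at $\rho=1$ and grows as $O(\sqrt\rho)$.

*Upper bound.* Let $H=X+RI$ and $p_j=H_{jj}/\operatorname{tr}H$. For each time, draw $j_1,\dots,j_s$ independently from $p$, all in advance. In state $x$, put $\zeta=XAx$ and apply
$$u=-\frac1{s\rho}\sum_{l=1}^s\frac{\zeta_{j_l}}{p_{j_l}}e_{j_l}.$$
As in the analysis of parallel coordinate descent [16], the first two moments suffice. We have $\mathbb Eu=-\zeta/\rho$, and (17), (18) give
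$$\mathbb E|u|_H^2=\frac{\operatorname{tr}(H)|\zeta|^2+(s-1)|\zeta|_H^2}{s\rho^2}\le\frac{|\zeta|^2}\rho .$$
By (7),
$$\mathbb E\big[|x|^2+R|u|^2+|Ax+u+w|_X^2\big]\le|x|_X^2+U .$$
Telescoping, with $X\succeq I$, bounds the expected cost by $(T+1)U$. Some realization of the draws does at least as well, and it uses at most $s$ nodes per step. Hence $\bar J_s\le U$.

*Lower bound.* Write $J=\bar J^{\rm free}_s\ge n$ and $z=s\rho$. Since $X$ commutes with $A$, Proposition 4 applies and gives $U\le J+z/2$. By (18),
$$U\le z\le U+2nR+\sqrt{nz}.$$
Using $\sqrt{nz}\le n+z/4$, we find $z\le8(1+R)J$. The same two inequalities also give $U\le2J+2nR+\sqrt{nz}$. This proves (16), and shows that $J$, $\bar J_s$ and $U$ agree up to factors depending only on $R$.

*Spectral formula.* For every $m$, (17) and $z\le8(1+R)U$ give
$$U\le m\sqrt{z/s}+\sum_{i>m}\frac1{\delta_i}\le\frac U2+\frac{4(1+R)m^2}s+\sum_{i>m}\frac1{\delta_i}.$$
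Thus $U\le8(1+R)\Gamma_s$. Conversely, let $m$ count the indices with $\delta_i<\rho^{-1/2}$. By (17),
$$m\sqrt\rho+\sum_{i>m}\frac1{\delta_i}\le2U .$$
In particular, $m^2/s\le4U^2/z\le4U$. Since also $n\le U$, we get $\Gamma_s\le7U$. ∎

The formula has a simple reading. Up to constants, $\Gamma_s$ is the cost of resetting the $m$ slowest eigenmodes in turn, $s$ at a time, and letting the others decay. Node actuators achieve this order even though they cannot address individual modes.

## V. Examples

*The network of [1].* Its system matrix is symmetric and stochastic, with $W=I/4$, $Q=I/2$ and unit input weights. Apart from its initial covariance and terminal weight, it belongs to class (a) with $\gamma=2$. The long-run factor in Theorem 7 is therefore $4$. The same factor holds on a network of any size with a doubly stochastic system matrix, directed or not.

*A ring.* Let $A=I-\mathcal L/4$, where $\mathcal L$ is the Laplacian of the $n$-cycle. Let $B=Q=I$ and fix $R>0$. Then $\delta_i=\Theta((i-1)^2/n^2)$. Balancing $m^2/s$ against $n^2/m$ in Theorem 10 gives
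$$\bar J_s=\Theta\big(n^{4/3}s^{-1/3}\big),\qquad1\le s\le n .$$
One scheduled actuator thus achieves order $n^{4/3}$. One fixed actuator has average cost $\Omega(n^2)$, because some eigenvector of $A$ associated with $\delta_2$ vanishes at its node.

For comparison, take $s=1$ and the uniform weights $\theta_t^j=1/n$ in the convex relaxation of [1]. The recursion becomes
$$K_t=I+A\big(K_{t+1}^{-1}+I/(nR)\big)^{-1}A .$$
By induction, the eigenvalue of $K_t$ on mode $i$ is at most $\min\{1/\delta_i,\,1+\sqrt{nR}\}$. The relaxed value per step is therefore $O(n^{5/4})$, which is below the true optimum by a factor $\Omega(n^{1/12})$. Consequently, no comparison with the value of that relaxation can yield a constant factor on this family.

## VI. Conclusions

For four classes of nonexpansive systems with matched noise and bounded relative input weight, scheduling the given actuators comes within a constant factor of free offline design on horizons $T\ge10n$. One semidefinite program supplies both the schedule and the lower bound. On undirected networks with isotropic data and an actuator at each node, the spectrum determines the order of the optimal average cost. The exact worst-case factors, and the comparison with state-dependent schedules, are not settled here.

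## References

[1] J. Jiao, D. Maity, J. S. Baras, and S. Hirche, "Actuator scheduling for linear systems: A convex relaxation approach," arXiv:2203.02321.

[2] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[3] L. F. O. Chamon, A. Amice, and A. Ribeiro, "Approximately supermodular scheduling subject to matroid constraints," arXiv:2003.08841.

[4] V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie, "LQG control and sensing co-design," arXiv:1802.08376.

[5] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," arXiv:1805.00606.

[6] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148.

[7] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Trans. Autom. Control*, 2021.

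[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[9] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," arXiv:2312.16813.

[10] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, 2006.

[11] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," arXiv:2207.06503.

[12] E. N. W. Epperly, "A new analysis of the randomly pivoted Cholesky algorithm," arXiv:2608.20633.

[13] V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, 2006.

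[14] B. Sinopoli et al., "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, 2004.

[15] K. Glover and D. McFarlane, "Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty," *IEEE Trans. Autom. Control*, 1989.

[16] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, 2016.
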